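\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\I}{\mathcal{I}^{\mathrm{D}}}
\newcommand{\Was}{\mathcal{W}_1}
\newcommand{\kc}{\kappa_{\mathrm{CURC}}}

\title{Bounding Bottlenecks in Generalized Graph Propagation\\ with Two Elementary Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note simplifies the proof of the bottleneck theorem of Lin et al., which bounds a Dirichlet isoperimetric constant from below in terms of the \emph{Continuous Unified Ricci Curvature} (\textbf{CURC}) of a directed, weighted graph.
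\textbf{Firstly}, we derive the theorem from the definitions in two displayed lines, using the triangle inequality and $t+1/t\ge2$. The argument needs no transport duality, lazy walks, limit-free curvature formula or Green's formula.
\textbf{Secondly}, the same two lines prove more. Outside a ball of radius $R$, the bound $(KR+\Lambda)/D$ improves to $(KR+\Lambda)/R$, so the bound $D$ on the radius of the whole graph can be dropped. We give graphs on which the new bound is asymptotically attained while the earlier one tends to zero.
\end{abstract}

\section{Introduction}

Discrete Ricci curvature is a common tool for detecting the bottlenecks that obstruct message-passing on graphs \citep{ollivier,topping}. To treat models whose propagation is directed and weighted, Lin et al.\ \citep{lin} introduced CURC. Their main theorem, which justifies reading CURC as a measure of bottlenecks, is an isoperimetric inequality \citep[Theorems 3.11 and A.25]{lin}. Suppose that, from a vertex $x$, all curvatures are at least $K$, the mean step length is at most $-\Lambda$, and all distances are at most $D$. Then every set lying at distance at least $R$ from $x$ has boundary-to-volume ratio at least $(KR+\Lambda)/D$.

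We know of two proofs: that of Lin et al., and that of Ozawa, Sakurai and Yamada \citep[Proposition 9.6]{osy} for unit edge lengths, which Lin et al.\ adapt. Both work with a limit of curvatures of lazy walks. They express this limit through the Laplacian by Kantorovich--Rubinstein (K-R) duality, deduce a Laplacian comparison theorem, and integrate it by Green's formula. We shorten both halves of this route.

Firstly, we average the triangle inequality over a coupling. This shows at once that, far from $x$, one step of the walk multiplies the expected distance from $x$ by at most $1-K-\Lambda/R$.

Secondly, we estimate the mass that \emph{stays} in a set, where the earlier proofs estimate the flow across its boundary. By symmetry and $t+1/t\ge 2$, the fraction that stays is at most the same factor. The fraction that leaves is therefore at least $K+\Lambda/R$, and $D$ never enters.

Both devices are classical. The first underlies Ollivier's Lipschitz contraction \citep{ollivier}. The second is a special case of the positive supersolution method \citep{barta,tm}. Our contribution is to combine them into a shorter proof of a stronger theorem. Appendix~\ref{app:related} gives the attributions in detail.

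\section{CURC and Bottlenecks}

This section recalls the definitions of \citep{lin}, states the theorem, and compares its proof with the earlier one. It ends with an extension and a sharpness result.

\subsection{Preliminaries}

Throughout, $\mathcal{G}=(\V,\mathcal{E},\omega)$ is a finite, strongly connected directed graph with at least two vertices. The weight $\omega(y,z)$ is positive on edges and zero elsewhere. The \textbf{random walk matrix} is $W(y,z):=\omega(y,z)/\sum_w\omega(y,w)$. The \textbf{Perron measure} $\m$ is its stationary distribution, so $\m>0$ and $\sum_z\m(z)W(z,y)=\m(y)$.

\subsection{Construction of CURC}

\begin{definition}\textbf{(Mean transition kernel)}
For $y,z\in\V$, put
\[
\m_{yz}:=\tfrac12\bigl[\m(y)W(y,z)+\m(z)W(z,y)\bigr],
\qquad
\mu_y(z)=\mu(y,z):=\frac{\m_{yz}}{\m(y)} .
\]
\end{definition}

The formula and the stationarity of $\m$ give
\begin{equation}\label{eq:sym}
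\m_{yz}=\m_{zy}\ge0,\qquad \sum_{z\in\V}\m_{yz}=\m(y).
\end{equation}
In \citep{lin}, $\mu$ is a probability kernel with zero diagonal, which is the case of a graph without loops. Loops are allowed here.

\begin{definition}\textbf{(CURC)}\label{def:curc}
Give each edge the length $1/\omega$, and let $d(y,z)$ be the length of a shortest directed path from $y$ to $z$. For $x\ne y$, put
\[
\Was(\mu_x,\mu_y):=\inf_\pi\sum_{w,z\in\V}\pi(w,z)\,d(w,z),
\qquad
\kc(x,y):=1-\frac{\Was(\mu_x,\mu_y)}{d(x,y)} .
\]
The infimum runs over \emph{couplings}, that is, probability measures $\pi$ on $\V\times\V$ with first marginal $\mu_x$ and second marginal $\mu_y$.
\end{definition}

The distance $d$ satisfies the triangle inequality but need not be symmetric. Lin et al.\ first give every pair the truncated length $\min\{1/\omega,1/\varepsilon\}$ and then let $\varepsilon\to0$. This defines the same curvature: once $1/\varepsilon>\max d$, no shortest path uses a truncated step, so their distance equals $d$.

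\subsection{The Isoperimetric Bound}

\begin{definition}\textbf{(Dirichlet isoperimetric constant)}
For $\Omega\subseteq\V$, write $\m(\Omega):=\sum_{y\in\Omega}\m(y)$ and $\m(\partial\Omega):=\sum_{y\in\Omega,\,z\notin\Omega}\m_{yz}$. For $U\subseteq\V$, put
\[
\I_U:=\inf_{\emptyset\ne\Omega\subseteq U}\frac{\m(\partial\Omega)}{\m(\Omega)},
\qquad\text{with }\inf\emptyset=+\infty .
\]
\end{definition}

\begin{theorem}\textbf{(Bottleneck bound)}\label{thm:main}
Let $x\in\V$, $R>0$ and $E_R(x):=\{y\in\V: d(x,y)\ge R\}$. Suppose that $K\in\mathbb{R}$ and $\Lambda<0$ satisfy
\[
\kc(x,y)\ge K\quad\text{for all }y\in E_R(x),
\qquad
-\sum_{w\in\V}\mu(x,w)\,d(x,w)\ge\Lambda .
\]
Then
\begin{equation}\label{eq:new}
\I_{E_R(x)}\ge\frac{KR+\Lambda}{R}.
\end{equation}
In particular, if $d(x,y)\le D$ for all $y\in\V$, then
\begin{equation}\label{eq:old}
\I_{E_R(x)}\ge\frac{KR+\Lambda}{D}.
\end{equation}
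\end{theorem}

Appendix~\ref{app:main} contains the proof. Inequality \eqref{eq:old} is the theorem of Lin et al., who assume the curvature bound for all $y\ne x$. Table~\ref{tab:compare} lists the ingredients of their proof and what replaces each. Their argument needs only one direction of the duality and of the limit-free formula. Even when pruned in this way, it still passes through lazy walks and a limit, and its boundary estimate still costs the factor $D$.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
{\small
\begin{tabular}{ll}
\toprule
Proof in \citep{lin}, following \citep{osy} & Proof in Appendix~\ref{app:main}\\
\midrule
Asymmetric K-R duality (Theorem A.6) & not used\\
Lazy walks and concavity in the idleness (Theorem A.20) & not used\\
Dual formula for lazy curvature (Lemma A.22) & not used\\
Limit-free formula, by compactness (Proposition A.23) & not used\\
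Laplacian comparison (Theorem A.24) & triangle inequality, line \eqref{eq:one}\\
Green's formula (Proposition A.21), boundary estimate & $t+1/t\ge2$, line \eqref{eq:two}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Properties of the Bound}

The result of \citep{osy} assumes only a bound on the limiting curvature of lazy walks. Our proof covers that hypothesis too. For $\alpha\in(0,1]$, let $\kappa_\alpha$ be the curvature obtained from Definition~\ref{def:curc} by replacing each $\mu_y$ with $\mu_y^\alpha:=(1-\alpha)\delta_y+\alpha\mu_y$. The \emph{idle curvature} is $\kappa^I:=\liminf_{\alpha\to0}\kappa_\alpha/\alpha$. The limit is known to exist \citep{lly,osy}, but we do not use this.

\begin{corollary}\textbf{(Other distances and idle curvature)}\label{cor:idle}
Theorem~\ref{thm:main} holds for any choice of positive edge lengths. For any such choice, it also holds with $\kappa^I$ in place of $\kc$.
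\end{corollary}

The proof is in Appendix~\ref{app:idle}. With unit edge lengths, the corollary gives \citep[Proposition 9.6]{osy}, again with $D$ improved to $R$.

\begin{proposition}\textbf{(Sharpness)}\label{prop:sharp}
For each $n\ge2$ there are a graph without loops, a vertex $x$, and constants $K_n,\Lambda_n$ that satisfy the hypotheses of Theorem~\ref{thm:main} with $R=1$, such that:
\begin{itemize}
\item (Attainment) Both sides of \eqref{eq:new} tend to $1/2$ as $n\to\infty$.
\item (Separation) The right side of \eqref{eq:old} is at most $1/n$ for all admissible $K,\Lambda,D$.
\end{itemize}
\end{proposition}

The graphs are constructed in Appendix~\ref{app:sharp}. They are complete, like the propagation graph of a graph transformer, and one vertex receives very little attention. That vertex makes $D$ large without creating a bottleneck.

\section{Conclusion and Future Work}

The bottleneck theorem for CURC follows from the triangle inequality for $d$ and the symmetry of $\m_{yz}$. Using these two facts directly also removes the dependence on $D$. Since edge lengths are reciprocals of weights, $D$ can be very large when attention is concentrated. It would be interesting to measure how close \eqref{eq:new} is to equality on learned propagation graphs.

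\appendix

\section{Detailed Proofs}

\subsection{The Bottleneck Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $E_R(x)$ is empty there is nothing to prove. Otherwise fix a non-empty $\Omega\subseteq E_R(x)$, and put $\rho:=d(x,\cdot)$ and $\theta:=1-K-\Lambda/R$.

Let $y\in\Omega$. Average the triangle inequality $\rho(z)\le\rho(w)+d(w,z)$ over a coupling $\pi(w,z)$ of $\mu_x$ and $\mu_y$, and take the infimum over $\pi$. This gives the first inequality in
\begin{equation}\label{eq:one}
\sum_{z\in\V}\mu_y(z)\rho(z)
\le\sum_{w\in\V}\mu_x(w)\rho(w)+\Was(\mu_x,\mu_y)
\le-\Lambda+(1-K)\rho(y)
\le\theta\rho(y).
\end{equation}
The second is the two hypotheses, and the third holds because $-\Lambda>0$ and $\rho(y)\ge R$.

By \eqref{eq:sym} and \eqref{eq:one},
\begin{equation}\label{eq:two}
\m(\Omega)-\m(\partial\Omega)
=\sum_{y,z\in\Omega}\m_{yz}
\le\sum_{y,z\in\Omega}\m_{yz}\frac{\rho(z)}{\rho(y)}
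\le\theta\,\m(\Omega).
\end{equation}
For the first inequality, pair $(y,z)$ with $(z,y)$, and use $\m_{yz}=\m_{zy}$ and $t+1/t\ge2$ with $t=\rho(z)/\rho(y)>0$. Diagonal terms are unchanged. For the second, multiply \eqref{eq:one} by $\m(y)/\rho(y)$, drop the non-negative terms with $z\notin\Omega$, and sum over $y\in\Omega$.

Thus $\m(\partial\Omega)/\m(\Omega)\ge1-\theta=K+\Lambda/R$, which is \eqref{eq:new}. Finally, $D\ge R$ because $E_R(x)$ is non-empty. Hence $D\,\I_{E_R(x)}\ge R\,\I_{E_R(x)}\ge KR+\Lambda$, which is \eqref{eq:old}.
\end{proof}

\subsection{Other Distances and Idle Curvature}\label{app:idle}

\begin{proof}[Proof of Corollary~\ref{cor:idle}]
The proof above uses only \eqref{eq:sym}, the non-negativity of $d$ and the triangle inequality. It therefore applies to any positive edge lengths and to any kernel satisfying \eqref{eq:sym}.

Suppose that $\kappa^I(x,y)\ge K$ on $E_R(x)$, and let $K'<K$. As $\V$ is finite, some $\alpha\in(0,1]$ has $\kappa_\alpha(x,y)\ge\alpha K'$ for all $y\in E_R(x)$. The kernel $\mu^\alpha$ satisfies \eqref{eq:sym} with the same measure $\m$. Passing from $\mu$ to $\mu^\alpha$ multiplies every $\m(\partial\Omega)$ by $\alpha$, and likewise the mean step length at $x$. So \eqref{eq:new}, applied to $\mu^\alpha$, reads
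\[
\alpha\,\I_{E_R(x)}\ge\alpha K'+\alpha\Lambda/R .
\]
Divide by $\alpha$ and let $K'\uparrow K$ to obtain \eqref{eq:new}. Inequality \eqref{eq:old} follows as before.
\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Give each vertex $z$ a score $c_z$: take $n$ vertices of score $n$, another $n^2$ of score $1$, and one of score $1/n$. The total score is $S=2n^2+1/n$. Set $\omega(y,z):=c_z$ for $y\ne z$, and let $x$ be a vertex of score $n$.

Every path to $z$ ends with an edge of length $1/c_z$, so $d(y,z)=1/c_z$ for $y\ne z$. Also $W(y,z)=c_z/(S-c_y)$ for $y\ne z$. The measure $\m(y)\propto c_y(S-c_y)$ makes $\m(y)W(y,z)$ symmetric. It is therefore the Perron measure, and $\mu=W$. Consequently
\[
\Lambda_n:=-\sum_w\mu(x,w)\,d(x,w)=-\frac{n^2+n}{S-n}.
\]

Let $y\ne x$. Since $c_y\le c_x$, we have $\mu_x(z)\ge\mu_y(z)$ for every $z\ne x$. So we can transport $\mu_x$ to $\mu_y$ by moving all the surplus to $x$, at total cost $\mu_y(x)/c_x=1/(S-c_y)$. Hence
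\[
\kc(x,y)\ge1-\frac{c_y}{S-c_y}\ge1-\frac{n}{S-n}=:K_n .
\]

The set $E_1(x)$ consists of the vertices of score at most $1$. From each such vertex $y$, the walk leaves $E_1(x)$ with probability $n^2/(S-c_y)\le n^2/(S-1)$. Theorem~\ref{thm:main} and the test set $\Omega=E_1(x)$ give
\[
1-\frac{n^2+2n}{S-n}=K_n+\Lambda_n\le\I_{E_1(x)}\le\frac{n^2}{S-1},
\]
and both ends tend to $1/2$. On the other hand, admissible constants satisfy $K\le1$, $\Lambda<0$ and $D\ge\max_z d(x,z)=n$, so $(K+\Lambda)/D\le1/n$.
\end{proof}

\section{Related Works}\label{app:related}

\textbf{Curvature and isoperimetry.} The closest earlier work is that of Ozawa, Sakurai and Yamada \citep{osy}. They combine Chung's kernel \citep{chung} with the curvature of Lin, Lu and Yau \citep{lly}, and prove \eqref{eq:old} for unit edge lengths. Lin et al.\ \citep{lin} carry the proof over to reciprocal edge lengths. M\"unch \citep{munch} proves different isoperimetric inequalities, in terms of the observable diameter, when the curvature is non-negative everywhere. We are not aware of an earlier statement of \eqref{eq:new}.

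\textbf{Laplacian comparison.} Before its last step, \eqref{eq:one} says that $\rho(y)-\sum_z\mu(y,z)\rho(z)\ge K\rho(y)+\Lambda$. This is the Laplacian comparison inequality of M\"unch and Wojciechowski \citep[Theorem 4.1]{mw}, extended to directed graphs in \citep[Theorem 1.1]{osy}. We obtain it by the coupling argument behind Ollivier's Lipschitz contraction \citep{ollivier}, applied to the single function $\rho$. This amounts to the elementary direction of K-R duality for that function.

\textbf{Positive supersolutions.} Dividing by a positive supersolution to bound a Dirichlet eigenvalue goes back to Barta \citep{barta}; see \citep[Lemma 3.5]{munch} for a version on graphs. The same idea leads from Lyapunov functions to Poincar\'e inequalities \citep{bbcg,tm}. In particular, Taghvaei and Mehta \citep[inequality (9)]{tm} show that $\langle g,Pg\rangle\le\langle g^2/V,PV\rangle$ for a reversible kernel $P$ and a positive function $V$. The pairing in \eqref{eq:two} is their argument with $V=\rho$ and $g$ the indicator function of $\Omega$.

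\end{document}
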